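# THE OBSERVATION COST OF SHARING POLICY MODULES IN CONTINUAL REINFORCEMENT LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A continual learner facing $K$ recurring environments can keep one policy for each, or let several share a module. We determine how many observations sharing costs. Suppose that $K$ MDPs with $S$ states, $A$ actions and effective horizon $H$ have a common return-optimal policy, and that the learner must serve all of them to accuracy $\varepsilon$ with $m$ stationary policies. With generative access, $K\le S$ and $H\ge\log_2S$, the minimax number of transitions is $\widetilde\Theta(KSAH^3/\varepsilon^2)$ for $m=K$. For every $m<K$ it is $\widetilde\Theta(KSAH^3/\varepsilon^2+K^{1/m}S^2AH^2/\varepsilon)$. Saving a single module therefore introduces a term quadratic in the number of states, while going on down to $\lceil\ln K\rceil$ modules costs only logarithmic factors more. The quadratic term remains even if every optimal action-value function is supplied. In that setting we also determine its dependence on coverage and on the suboptimality of the common policy. The algorithm samples only the active environment and needs each environment to appear at most $m$ times.

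## 1 INTRODUCTION

An agent that moves among recurring environments can deploy fewer policies by placing several environment families in one policy module. Anonymous (2027) develop this idea: a shared update is installed when stored data certify it for the inactive families, and the module is split otherwise. Under a statewise compatibility condition their learner never splits, but the calibration that ensures this can use more observations than their general one. They point out that this larger budget is only sufficient. Three questions follow. *Must a learner pay for saving a module, even when a common optimal policy exists? How does the cost vary with the number of modules? Does it remain after each family has been solved separately?*

Existing bounds leave a wide gap. Separate policies cost $\widetilde\Theta(SAH^3/\varepsilon^2)$ transitions per family (Azar et al., 2013; Li et al., 2020). Learning each model well enough to evaluate every policy permits any amount of sharing, but costs $\widetilde{\mathcal O}(S^2A\,\mathrm{poly}(H)/\varepsilon^2)$ per family, as in reward-free exploration (Jin et al., 2020). Work on common policies for known models concerns computation (Steimle et al., 2021; Lutz et al., 2026). We know of no earlier minimax rate for a prescribed number of modules. Appendix B discusses these and other connections.

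**What this paper adds.** We close the gap for finite MDPs, treating the number of modules as a constraint and observations as the cost.

**Contributions.**

1. **Sharing by repeated sweeps.** An algorithm with finite replay reserves serves all families with $m$ modules. Its sharing cost grows as $K^{1/m}$ (Theorem 1).
2. **A matching lower bound.** This cost is necessary for every $m<K$, even with identical rewards and known optimal action values. Deciding whether sharing is possible is subject to the same bound (Theorem 2).
3. **The source of the cost.** If the common policy is optimal at every state, and not only in return, a budget linear in $S$ suffices (Proposition 4).

When a common return-optimal policy exists, the minimax observation complexity is

$$
\widetilde\Theta\left(\frac{KSAH^3}{\varepsilon^2}+\mathbf 1\{m<K\}\,\frac{K^{1/m}S^2AH^2}{\varepsilon}\right) \tag{1}
$$

in the parameter range of Corollary 3.

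## 2 PROBLEM SETUP

The $K\ge2$ families $\mathcal M_k=(\mathcal S,\mathcal A,P_k,r_k,\gamma)$ have $S$ states and $A\ge2$ actions. Put $H=1/(1-\gamma)$. The rewards $r_k\in[0,1]$ and initial laws $\xi_k$ are known, and the kernels $P_k$ are unknown. For a stationary policy $\pi$, define

$$
\mathrm{gap}_k(\pi)=\xi_k(V_k^*-V_k^\pi),\qquad d_k^\pi=(1-\gamma)\sum_{t\ge0}\gamma^t\xi_k(P_k^\pi)^t .
$$

An *observation* is a draw from $P_k(\cdot\mid s,a)$, where $k$ is the active family and the learner chooses $(s,a)$. Family identities are observed. In a *sweep*, each family becomes active once, in any order, for as long as collection requires. Our algorithm operates in sweeps. Our lower bounds let the learner choose the family for every observation, so they also apply to trajectory access and hidden identities.

An *$m$-module learner* returns stationary, possibly randomized, policies $\pi_1,\dots,\pi_m$ and an assignment $g:[K]\to[m]$. Given $\eta\in[0,H]$ and $\varepsilon\in(0,H]$, it *succeeds* if

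$$
\mathrm{gap}_k(\pi_{g(k)})\le\eta+\varepsilon\qquad\text{for every }k .
$$

Its *budget* is a bound on its number of observations that holds on every input. Write

$$
\Gamma=H^2(\eta+\varepsilon)/\varepsilon^2 .
$$

Tildes hide logarithmic factors in $K,S,A,H,1/\varepsilon$ and the inverse failure probability.

## 3 ALGORITHM AND NOTATION

Each sweep builds one module that serves most of the families still unassigned. The next sweep concentrates its observations on the remainder. The use of separate solve and audit reserves follows Anonymous (2027). For failure probability $\delta\in(0,1)$, set

$$
R=\min\{m,\lceil\ln K\rceil\},\qquad \rho=K^{1/R},\qquad x_0=\ln(10KSR/\delta),\qquad \tau_i=\eta+i\varepsilon/8 .
$$

**Deficits.** At the first visit to family $k$, draw

$$
n_0=\lceil2^{14}H^3\Lambda/\varepsilon^2\rceil,\qquad \Lambda=\ln\frac{800KSAH^2}{\varepsilon\delta}, \tag{2}
$$

successors of each state–action pair. Let $\widehat V_k,\widehat Q_k$ be the optimal value functions of the empirical MDP. The *deficit* is $\widehat D_k(s,a)=\widehat V_k(s)-\widehat Q_k(s,a)\ge0$. If $Q_k^*$ is supplied, skip the sampling and use $V_k^*-Q_k^*$.

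**Reserves.** A reserve for family $k$ has a *level* $x\ge x_0$ and a *profile* $\varphi:\mathcal S\to[0,\infty)$. With $L=\lceil2^{11}\Gamma x/H\rceil$, it contains the following independent items:

- $L$ initial states drawn from $\xi_k$;
- $L$ lifetimes $T$ with $\Pr(T>t)=\gamma^t$ for integers $t\ge0$;
- for each $(s,a)$, a stack of $\lceil2LH\varphi(s)+2Hx_0\rceil$ successors drawn from $P_k(\cdot\mid s,a)$.

**Replay scores.** To score a deterministic policy, start at the top of every stack and run the $L$ rollouts in turn. A rollout with lifetime $T$ visits $s_0,\dots,s_{T-1}$, and each move reads the next unread entry of the appropriate stack. The score is the average over rollouts of $\sum_{t<T}\widehat D_k(s_t,\pi(s_t))$. It is $+\infty$ if a stack runs out. Scoring does not require the family to be active.

**Algorithm 1** Sharing by repeated sweeps

1. Set $U\leftarrow[K]$. Compute each family's deficits when it first appears.
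2. For $t=1,\dots,R$, while $U\neq\emptyset$:
   1. Set $x=x_0+\rho S\ln A/|U|$.
   2. During one sweep, collect for each $k\in U$ a *solve* reserve with level $x$ and profile $C\mu_k$ (Assumption 2), and an *audit* reserve with level $x_0$ and profile $1$.
   3. Using only the solve reserves, choose a deterministic $\pi_t$ with score at most $\tau_2$ for every $k\in U$. Choose arbitrarily if none exists.
   4. Assign to module $t$, and remove from $U$, each $k$ whose audit score for $\pi_t$ is at most $\tau_4$.
3. Assign any remaining families arbitrarily.

## 4 ASSUMPTIONS

**Assumption 1 (Common policy).** *Some unknown deterministic stationary policy $\pi^\circ$ has $\mathrm{gap}_k(\pi^\circ)\le\eta$ for every $k$.*

For $\eta=0$, determinism is no restriction. A randomized return-optimal policy plays only optimal actions at the states it reaches, and fixing one supported action at each state preserves this property.

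**Assumption 2 (Coverage).** *The learner is given $C\in[1,S]$ and state laws $\mu_k$ with $d_k^{\pi^\circ}\le C\mu_k$ for every $k$.*

Assumption 2 always holds with $C=S$ and uniform $\mu_k$.

## 5 MAIN RESULTS

We give the upper bound first, then the lower bound, and combine them to obtain (1).

**Theorem 1 (Sharing with $m$ modules).** *Under Assumptions 1–2, Algorithm 1 satisfies (i) and (ii) with probability at least $1-\delta$, and always satisfies (iii).*

*(i) **Progress.** Each sweep leaves fewer than $|U|/\rho$ families unassigned. All families are assigned after at most $R\le m$ sweeps.*

*(ii) **Accuracy and preservation.** From the time it is assigned, each family has a fixed policy with gap at most $\eta+\varepsilon$.*

*(iii) **Budget.** The number of observations is*

$$
\widetilde{\mathcal O}\Big(KSAH^3/\varepsilon^2+(K^{1/m}C+K)\,SA\,\Gamma\Big). \tag{3}
$$

*The first term is absent if every $Q_k^*$ is supplied.*

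The proof is in Appendix C.1.

**Why extra modules help.** To exclude every policy that is bad for even one family, that family's reserve must support a union bound over $A^S$ policies by itself. To exclude only the policies that are bad for $|U|/\rho$ families, those families can divide this cost. The remaining modules handle the families that are missed.

**Theorem 2 (Necessary cost of sharing).** *There is a universal $c>0$ with the following property. Suppose*

$$
1\le m<K\le C\le S,\qquad C\ge1/c,\qquad A\ge3,\qquad H\ge\log_2C,\qquad \eta+\varepsilon\le cH .
$$

*(a) **Finding modules.** Every $m$-module learner that succeeds with probability at least $2/3$ on all instances satisfying Assumptions 1–2 has budget at least*

$$
c\,K^{1/m}\,C\,SA\,\Gamma/\ln(2m). \tag{4}
$$

*(b) **Deciding whether to split.** The same budget is needed to distinguish, with probability at least $2/3$, instances satisfying the assumptions from instances on which no $m$ modules succeed.*

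*Both statements hold even if every $Q_k^*$ is supplied, the families have the same rewards and initial state, and $d_k^\pi\le C\mu_k$ for all policies $\pi$.*

The proof is in Appendix C.2. For families that have already been solved, (3) and (4) agree up to logarithms in all of $K,m,C,S,A,H,\eta,\varepsilon$. The accuracy dependence changes from $1/\varepsilon$ to $\eta/\varepsilon^2$ once $\eta$ exceeds $\varepsilon$.

**Corollary 3 (Minimax observation rate).** *Let $\eta=0$, and supply neither coverage laws nor action values. Suppose $1\le m\le K\le S$, $S\ge1/c$, $A\ge3$, $H\ge\log_2S$ and $\varepsilon\le cH$, for a small universal $c>0$. The smallest budget that gives success probability $2/3$ under Assumption 1 is (1).*

The proof is in Appendix C.3. Up to logarithms, using $m<K$ modules is as cheap as using $K$ exactly when $\varepsilon\lesssim K^{1-1/m}H/S$. For two families and $\varepsilon=cH$, one policy costs about $S$ times as much as two.

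**Proposition 4 (Statewise compatibility).** *If one policy is optimal at every state of every family, then one sweep and $\widetilde{\mathcal O}(KSAH^5/\varepsilon^2)$ observations give, with probability at least $1-\delta$, a single module with all gaps at most $\varepsilon$.*

The proof is in Appendix C.4. The quadratic term thus comes from states where the families disagree, and which a common policy must keep them from both visiting. Statewise conditions, such as the compatibility assumption of Anonymous (2027), exclude such states.

**Scope.** A module is a memoryless policy without family input. Algorithm 1 searches over policies and is not computationally efficient; finding a common optimal policy is NP-hard even for known models (Lutz et al., 2026). We claim optimality of the first term in (3) only in the setting of Corollary 3. The upper bound does not include the cost of identifying latent families.

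## 6 CONCLUSION AND LIMITATIONS

Reducing the number of deployed policies has an unavoidable observation cost, even when a common optimal policy exists and every family has been solved. The cost appears with the first saved module and grows as $K^{1/m}$. Our analysis is tabular and worst-case. It does not determine the rate with fewer sweeps than Algorithm 1 uses, or with modules that have memory.

## APPENDIX/PROOF ROADMAP

Appendix A describes the ideas, and Appendix B gives their sources. Appendix C proves the main statements in order, using the lemmas and the construction in Appendix D.

## A INGREDIENTS AND PROOF IDEAS

**Deficits in place of returns.** A budget linear in $S$ gives nonnegative deficits whose expected sum, under the true dynamics, approximates the gap of every policy (Lemma 5). Nonnegativity bounds the variance of this sum by $\mathcal O(H)$ times its mean. This gives the factor $\Gamma$.

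**Forcing consistency.** In the hard instance, a policy submits a sign, the environment multiplies it by a sign specific to the family, and the policy must recover the family's sign from the product. A policy for one family can simply output that sign. A memoryless policy for two families must instead be able to predict what it submitted (Lemma 9). Sharing thus forces consistent submissions.

**Hidden parity systems.** Each of many state–action pairs samples from its own parity system with about $S$ variables. A policy with consistent submissions does well only on the one satisfiable system. Recognizing that system requires about $S$ of its equations, because fewer rarely contain a cycle (Lemma 11).

**The exponent $1/m$.** The systems are divided into $q\approx mK^{1/m}$ regions, and each family is tested in $m$ of them. Whichever regions the $m$ modules select, some families are tested in all of them. Each family encodes only its own regions, so the instance holds $q/m$ times as many systems as one family does.

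## B RELATED WORK

### B.1 Common policies for several MDPs

Steimle et al. (2021) and Lutz et al. (2026) compute one or several policies for known models. Ge et al. (2025) learn policy committees that cover most of a task distribution. Encoding satisfiability in a memoryless policy goes back to Littman (1994); here such an encoding gives a statistical lower bound.

### B.2 Learning from several distributions

The scheme of fitting, testing and removing satisfied families adapts the personalized algorithm of Blum et al. (2017). Zhang et al. (2024) show that returning one hypothesis from the class can multiply the sample cost by the number of distributions. This is the closest precedent for the factor $K$ at $m=1$. Their bound concerns a specially chosen hypothesis class and does not give the extra factor $S$ for MDPs. Chen et al. (2022) obtain a related root-type trade-off between passes and memory in supervised continual learning.

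### B.3 Tabular sample complexity

The quadratic lower bound of Jin et al. (2020) uses rewards chosen after exploration. In Theorem 2, rewards and optimal action values are known in advance.

Lemma 5 uses the absorbing-state device of Agarwal et al. (2020) and a total-variance argument in the style of Azar et al. (2013). Its consequence for a single MDP is known (Li et al., 2020; Zurek and Chen, 2024). Scoring many policies on one stored sample follows Kearns et al. (1999). The cycle argument in Lemma 11 comes from graph testing and streaming (Goldreich and Ron, 2002; Kapralov et al., 2015).

## C PROOFS OF THE MAIN RESULTS

Define, under the true kernel $P_k$,

$$
W_k^\pi(s)=\mathbb E_s^\pi\sum_{t\ge0}\gamma^t\widehat D_k(s_t,a_t),\qquad G_k(\pi)=\xi_kW_k^\pi .
$$

### C.1 Proof of Theorem 1

Condition on deficits satisfying Lemma 5, an event of probability at least $1-\delta/2$. If $Q_k^*$ is supplied, then $W_k^\pi=V_k^*-V_k^\pi$ by telescoping. In either case,

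$$
|G_k(\pi)-\mathrm{gap}_k(\pi)|\le\varepsilon/8,\qquad W_k^\pi\le2H,\qquad G_k(\pi^\circ)\le\tau_1 .
$$

Condition also on the history before a sweep, which fixes $U$. We exclude three events.

1. *The policy $\pi^\circ$ fails a solve test.* By Assumption 2 and Lemma 7(a), this has probability at most $K(S+1)\mathrm e^{-x_0}$.
2. *Some deterministic $\pi$ passes every solve test although $G_k(\pi)>\tau_3$ for at least $|U|/\rho$ families in $U$.* The reserves are independent, so Lemma 7(b) bounds this probability by $A^S\exp(-x\lceil|U|/\rho\rceil)\le\mathrm e^{-x_0}$.
3. *The audit rejects a family with $G_k(\pi_t)\le\tau_3$, or accepts one with $G_k(\pi_t)>\tau_5$.* The audit reserves are independent of $\pi_t$, and $d_k^{\pi_t}\le1$. Lemma 7 bounds this probability by $K(S+1)\mathrm e^{-x_0}$.

The total is at most $5KS\mathrm e^{-x_0}=\delta/(2R)$ per sweep. Suppose none of these events occurs.

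**(i) Progress.** A policy passing the solve tests exists, so $\pi_t$ passes them. Fewer than $|U|/\rho$ families have $G_k(\pi_t)>\tau_3$, and all others are assigned. After $R$ sweeps, $|U|<K/\rho^R=1$.

**(ii) Accuracy and preservation.** An assigned family has $G_k(\pi_t)\le\tau_5$, hence gap at most $\tau_6\le\eta+\varepsilon$. Modules are never modified.

**(iii) Budget.** The deficits cost $KSAn_0$ observations. Since $\Gamma\ge H$, we have $LH=\mathcal O(\Gamma x)$. A solve reserve therefore costs $\mathcal O(AC\Gamma x+SAHx_0)$, and an audit reserve costs $\mathcal O(SA\Gamma x_0)$. Using $|U|x\le Kx_0+\rho S\ln A$ and $C\le S$, one sweep costs

$$
\mathcal O\big(SA\Gamma(\rho C\ln A+Kx_0)\big).
$$

Finally, $R\le\lceil\ln K\rceil$ and $\rho\le\mathrm eK^{1/m}$. ∎

### C.2 Proof of Theorem 2

Use the construction in Appendix D.4 and reveal its graph to the learner. This determines the coverage law, every $Q_k^*$, and every transition law except those of the arms. Each observation samples at most one arm.

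Under $\mathbb P_0$, draw the graph and then give the arms independent, uniformly random frustrated labelings. Under $\mathbb P_z$, replace the labeling of arm $z$ by $\beta_z(e)=\sigma_u\sigma_{u'}$ for $e=(u,u')$, with $\sigma$ uniform in $\{\pm1\}^v$. By Lemma 10(a), every instance drawn from $\mathbb P_z$ satisfies the assumptions.

**(a) Finding modules.** Given the learner's output, choose a most likely region for each of its $m$ policies. Choose a label $I$ containing these regions. Two of the $m+1$ families $(I,w)$ are assigned the same policy $\pi$. Resolve all choices by fixed rules, and let

$$
Z=\{z:f_{\pi,I}(z)\ge1/2\}.
$$

This set depends only on the output and has at most two elements. Under $\mathbb P_z$, success implies $z\in Z$ by Lemma 10(b).

There are $M=qFA\ge12$ arms. Lemmas 8 and 11 show that the budget $N$ satisfies

$$
N\ge\frac M6\cdot\frac{v}{2^{15}\theta^2p}.
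$$

By (7) and the choice of $F$, we have $M\ge2^{-17}K^{1/m}CA$. Also $v\ge S/(32\ell)$ and $\ell=\mathcal O(\ln(2m))$, while (9) gives $\theta^2p\le2^{15}/\Gamma$. This proves (4).

**(b) Deciding whether to split.** Under $\mathbb P_0$, for any $m$ modules, the two families selected above have average gap at least $\eta+2\varepsilon$. Hence no $m$ modules succeed. Let $Z$ contain all arms if the procedure reports that the assumptions hold, and let it be empty otherwise. Then $\mathbb E_0|Z|\le M/3$ and $\mathbb P_z(z\in Z)\ge2/3$, so the same lemmas apply. ∎

### C.3 Proof of Corollary 3

For $m<K$, Theorems 1 and 2 with $C=S$ give the upper bound and the second term of the lower bound. For $m=K$, give each family its empirically optimal policy. That policy has $W_k^\pi=0$, so Lemma 5 gives the upper bound.

It remains to prove the first term of the lower bound under Assumption 1. We adapt the instance of Azar et al. (2013). Every family starts at the root of a complete binary tree with $F'\in(S/4,S/2]$ leaves, and actions choose children. Leaves pay $1$ and all other states pay $0$. At a leaf, each action stays with probability $\gamma$ and otherwise moves to an absorbing sink. This defines $\mathbb P_0$.

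For $z=(k,i,a)$, define $\mathbb P_z$ by raising the staying probability of action $a$ at leaf $i$ of family $k$ by $\Delta=64\varepsilon/H^2\le(1-\gamma)/2$. All policies are optimal in the other families, so Assumption 1 holds.

If $a$ is played with probability $y$, leaf $i$ has value $\Phi(y)=(1-\gamma^2-\gamma\Delta y)^{-1}$. This function is convex, and $\Phi(1)-\Phi(0)\ge\Delta H^2/8=8\varepsilon$. Reaching a leaf discounts its value by a factor of at least $\gamma^H\ge1/4$. A policy that reaches $i$ with probability $y'$ therefore has gap at least $2\varepsilon(1-yy')$. Success requires $yy'\ge1/2$. For any output, at most $2K$ of the $KF'A$ triples meet this condition; let them form $Z$.

One observation at $z$ has Kullback–Leibler divergence at most $\Delta^2/(\gamma(1-\gamma))\le2\Delta^2H$. By Pinsker's inequality, Lemma 8 applies with $n=\lfloor1/(36\Delta^2H)\rfloor$. It gives $N=\Omega(KSAH^3/\varepsilon^2)$ for every $m$. ∎

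### C.4 Proof of Proposition 4

Compute deficits with $\varepsilon'=\varepsilon/H$ in place of $\varepsilon$, and choose $\pi(s)\in\arg\min_a\max_k\widehat D_k(s,a)$. Let $D_k=V_k^*-Q_k^*$. At each state some action has $D_k=0$ for all $k$. Lemma 5 gives $\|\widehat D_k-D_k\|_\infty\le\varepsilon'/4$, so $D_k(s,\pi(s))\le\varepsilon'/2$ for all $k$ and $s$. The gap is the expected discounted sum of these terms, and so is at most $H\varepsilon'/2\le\varepsilon$. ∎

## D SUPPORTING THEORETICAL RESULTS

### D.1 Deficits approximate every gap

**Lemma 5.** *With the sample size (2), the following hold with probability at least $1-\delta/2$ for all $k$ and all stationary $\pi$:*

$$
\|V_k^*-V_k^\pi-W_k^\pi\|_\infty\le\varepsilon/8,\qquad \|\widehat D_k-(V_k^*-Q_k^*)\|_\infty\le\varepsilon/4 .
$$

*Proof.* Suppress $k$. Let $\widehat P$ be the empirical kernel, and let $\mathrm{sd}_{sa}$ denote standard deviation under $P(\cdot\mid s,a)$.

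For $y\in[0,H]$, let $\widehat V^{s,y}$ solve the empirical optimality equations at all states other than $s$, with its value at $s$ fixed to $y$. By contraction, it is unique, takes values in $[0,H]$, and is $1$-Lipschitz in $y$ in the supremum norm. It is independent of the samples drawn at $s$, and it equals $\widehat V$ when $y=\widehat V(s)$.

Apply Bernstein's inequality to every $(k,s,a)$ and each of the at most $193H^2/\varepsilon$ multiples $y\in[0,H]$ of $\zeta=\varepsilon/(192H)$. Except with probability $\delta/2$,

$$
|(\widehat P-P)_{sa}\widehat V^{s,y}|\le\sqrt{2\Lambda/n_0}\;\mathrm{sd}_{sa}(\widehat V^{s,y})+H\Lambda/n_0
$$

for all of them. Rounding $\widehat V(s)$ to this grid shows that $\mathrm{err}=\gamma(\widehat P-P)\widehat V$ satisfies

$$
|\mathrm{err}|\le\sqrt{2\Lambda/n_0}\;\gamma\,\mathrm{sd}(\widehat V)+H\Lambda/n_0+3\zeta . \tag{5}
$$

By definition,

$$
\widehat V-\gamma P\widehat V=r+\widehat D+\mathrm{err}\ge-|\mathrm{err}| . \tag{6}
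$$

Fix $\pi$ and a starting state $s$. Write $\langle h\rangle=\mathbb E_s^\pi\sum_t\gamma^th(s_t,a_t)$ and $E=\langle|\mathrm{err}|\rangle$. For every state function $h$, telescoping gives $\langle h-\gamma Ph\rangle=h(s)$. By (6),

$$
\begin{aligned}
\gamma^2\mathrm{sd}(\widehat V)^2&\le(\gamma P\widehat V^2-\widehat V^2)+(\widehat V-\gamma P\widehat V)(\widehat V+\gamma P\widehat V)\\
&\le(\gamma P\widehat V^2-\widehat V^2)+2H(\widehat V-\gamma P\widehat V+|\mathrm{err}|).
\end{aligned}
$$

Hence $\langle\gamma^2\mathrm{sd}(\widehat V)^2\rangle\le2H(H+E)$. Cauchy–Schwarz, (5) and $\varepsilon\le H$ now give

$$
E\le\frac{\varepsilon}{64}\sqrt{1+E/H}+\frac{\varepsilon}{2^{14}}+\frac{\varepsilon}{64},
$$

and therefore $E\le\varepsilon/16$.

Summing (6) along trajectories yields $\|\widehat V-V^\pi-W^\pi\|_\infty\le\varepsilon/16$. An optimal $\pi$ has $W^\pi\ge0$, so $\widehat V\ge V^*-\varepsilon/16$. An empirically optimal $\pi$ has $W^\pi=0$, so $\widehat V\le V^*+\varepsilon/16$. This proves the first claim.

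Taking a policy that plays $a$ at $s$ shows that $|\mathrm{err}(s,a)|\le\varepsilon/16$. The second claim then follows from (6) and $\|\widehat V-V^*\|_\infty\le\varepsilon/16$. ∎

### D.2 Replay certificates

**Lemma 6.** *Let $X$ be the sum of a nonnegative state function along a killed Markov chain. Suppose its mean is at most $B$ from every state and equals $G$ under the initial law. Let $\bar X$ average $L$ independent copies, and put $y=Bx/L$ for $x>0$. Each of the events*

$$
\bar X>G+2\sqrt{Gy}+y,\qquad \bar X<G-2\sqrt{Gy}
$$

*has probability at most $\mathrm e^{-x}$.*

*Proof.* We use Khas'minskii's classical moment argument. Write $X=\sum_tY_t$, so that $X^j\le j!\sum_{t_1\le\dots\le t_j}Y_{t_1}\cdots Y_{t_j}$. Conditioning successively at times $t_{j-1},\dots,t_1$ gives $\mathbb EX^j\le j!B^{j-1}G$. Thus

$$
\ln\mathbb E\,\mathrm e^{\lambda(X-G)}\le\frac{\lambda^2BG}{1-\lambda B}\quad(0\le\lambda<1/B),\qquad \ln\mathbb E\,\mathrm e^{-\lambda(X-G)}\le\lambda^2BG\quad(\lambda\ge0).
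$$

The second bound uses $\mathrm e^{-u}\le1-u+u^2/2$ for $u\ge0$. Optimizing the two Chernoff bounds gives the claims (Boucheron et al., 2013, Sections 2.3–2.4). ∎

**Lemma 7.** *Fix deficits and a deterministic $\pi$ with $W_k^\pi\le2H$. Draw a reserve with level $x$ and profile $\varphi$, and let $i\in\{2,4\}$.*

*(a) If $G_k(\pi)\le\tau_{i-1}$ and $d_k^\pi\le\varphi$, the score exceeds $\tau_i$ with probability at most $(S+1)\mathrm e^{-x_0}$.*

*(b) If $G_k(\pi)>\tau_{i+1}$, the score is at most $\tau_i$ with probability at most $\mathrm e^{-x}$.*

*Proof.* Extend every stack to an infinite one. Each move reads a fresh entry, so the rollouts are independent killed trajectories. Their average cost $\bar X$ has mean $G=G_k(\pi)$. The actual score is either $\bar X$ or $+\infty$.

Apply Lemma 6 with $B=2H$, for which $y\le\varepsilon^2/(1024(\eta+\varepsilon))$. If $G\le\eta+\varepsilon$, both deviation bounds are less than $\varepsilon/8$. If $G>\eta+\varepsilon$, then

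$$
G-2\sqrt{Gy}\ge G\Big(1-\frac{\varepsilon}{16(\eta+\varepsilon)}\Big)>\tau_4 .
$$

This proves (b), and proves (a) apart from the event that a stack runs out.

Now apply Lemma 6 to the number of visits to $s$, with $B=H$, mean $Hd_k^\pi(s)$ and level $x_0$. Except with probability $\mathrm e^{-x_0}$, the rollouts visit $s$ at most $2LHd_k^\pi(s)+2Hx_0$ times in total. A union bound over states completes (a). ∎

### D.3 Finding one altered source

**Lemma 8.** *A learner sees side information and reads at most $N$ entries, each sequence in order, from $M$ random sequences. Let $\mathbb P_0,\mathbb P_1,\dots,\mathbb P_M$ be laws for these data. Suppose $\mathbb P_0$ and $\mathbb P_z$ are within total variation $1/6$ once sequence $z$ is truncated to $n$ entries. If the learner outputs a set $Z$ with $\mathbb E_0|Z|\le M/3$ and $\mathbb P_z(z\in Z)\ge2/3$ for all $z$, then $N\ge M(n+1)/6$.*

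*Proof.* Let $E_z$ be the event that $z\in Z$ or the learner requests entry $n+1$ of sequence $z$. It is determined by the truncated data and the learner's randomness, so $\mathbb P_0(E_z)\ge1/2$. Summing over $z$ gives $M/2\le M/3+N/(n+1)$. ∎

### D.4 The hard families

Assume the hypotheses of Theorem 2, with $c$ sufficiently small.

**Codewords.** Put $\ell=\lceil8\ln(m+1)\rceil$. Choose $m+1$ words in $\{\pm1\}^\ell$ with pairwise Hamming distance at least $\ell/4$. A greedy choice works: by Hoeffding's inequality, each chosen word excludes at most a fraction $\mathrm e^{-\ell/8}\le1/(m+1)$ of the cube.

**Regions and labels.** Put $\kappa=K^{1/m}$. If $\kappa<2^{12}$, set $q=b=1$. Otherwise set $b=m$, and let $q$ be the power of two in $(m\kappa/2^{11},m\kappa/2^{10}]$. In both cases,

$$
(m+1)\binom qb\le K,\qquad \frac qb\ge\frac{\kappa}{2^{12}},\qquad q\ell\le\frac C{128}. \tag{7}
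$$

In the first case, the last inequality holds because $m<C$ and $C$ is large. In the second, $(m+1)\binom qm\le(2\mathrm eq/m)^m\le K$, and $q\ell\le m^2\kappa/128\le K/128$.

The *regions* are the $q$ elements of $\{0,1\}^{\log_2q}$. A *label* is a set $I$ of $b$ regions, so any $m$ regions lie in some label. Create one family $(I,w)$ for each label and codeword, and add copies to reach $K$ families.

**Arms and parity systems.** Let $F$ be the power of two in $(C/(32b),C/(16b)]$. By (7), $F>4$. An *arm* is a triple $z=(j,i,a)$ consisting of a region, an index in $[F]$ and an action.

Put $v=\lfloor S/(16\ell)\rfloor$. Draw a multigraph on $v$ vertices with $8v$ indexed edges $e=(u,u')$, choosing all endpoints independently and uniformly. Each arm has a hidden labeling $\beta_z\in\{\pm1\}^{8v}$. For $\sigma\in\{\pm1\}^v$, define

$$
\mathrm{corr}(\beta,\sigma)=\frac1{8v}\sum_{e=(u,u')}\beta(e)\sigma_u\sigma_{u'} .
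$$

Call $\beta$ *frustrated* if $\mathrm{corr}(\beta,\sigma)\le1/2$ for every $\sigma$. For any graph, Hoeffding's inequality and a union bound show that a uniform labeling is frustrated except with probability $(2/\mathrm e)^v$.

**Submissions.** There are two absorbing states, a *safe state* and a *trap*. The trap pays $0$ and every other state pays $1$. A *variable* is either a graph vertex or one of the $q$ characters $\chi$ of the group $\{0,1\}^{\log_2q}$. For each variable $u$ there are *check states* $(u,\iota,y)$ with $\iota\in[\ell]$ and $y\in\{\pm1\}$.

In family $(I,w)$, to *submit* $(u,\alpha)$ means to move to $(u,\iota,\alpha w_\iota)$ with $\iota$ uniform. At a check state the policy chooses a sign. The sign $w_\iota$ leads to the safe state, and the opposite sign leads to the trap.

**Dynamics of family $(I,w)$.** Surplus actions duplicate listed ones.

1. The agent starts at the root of a complete binary tree whose leaves are the regions. Actions choose children.
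2. At leaf $j$, with probability $1/2$ it submits $(\chi,\chi(j))$ for a uniform character $\chi$.
3. Otherwise it moves to the safe state if $j\notin I$. If $j$ is the $t$-th element of $I$, it moves to the root of the $t$-th of $b$ *slot trees*. These are complete binary trees with $F$ leaves, in which actions choose children.
4. At leaf $i$ of that tree, action $a$ uses arm $z=(j,i,a)$. The agent stays with probability $1-p$. Otherwise it moves to an *edge state* $(e,y)$, where $e$ is uniform and $y\in\{\pm1\}$ equals $\beta_z(e)$ with probability $(1+\theta)/2$.
5. At $(e,y)$ with $e=(u,u')$, the policy may choose a sign $\alpha$. The agent then submits $(u,\alpha)$ or $(u',\alpha y)$, each with probability $1/2$. Alternatively the policy may *concede*, which leads to the trap with probability $\gamma/8$ and to the safe state otherwise.

Each family alone can avoid the trap by never conceding and always answering $w_\iota$. Hence $V_k^*=H$ outside the trap, and $Q_k^*$ does not depend on the labelings. The gap of a policy is $H\,\mathbb E\gamma^{T_{\mathrm{trap}}}$.

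**Size and coverage.** The trees and the check states for characters use at most $2q+2bF+2q\ell\le C/4$ states. Since $\ell\ge6$, the other $2+16v+2\ell v$ states also fit within $S$. Add unreachable absorbing states to reach exactly $S$.

Give weight $1/(8v)$ to each edge state and $\deg(u)/(16v\ell)$ to each check state of vertex $u$. Give weight $0$ to the added states and $1$ to all others. Each weight bounds the probability of ever visiting its state, and so bounds $d_k^\pi$ there. The weights sum to at most $C/4+6\le C$. Normalizing them gives a law $\mu$, depending only on the graph, with $d_k^\pi\le C\mu$ for all $k$ and $\pi$.

**Calibration.** Put $H'=\frac12H\gamma^{\log_2(qF)+3}$. The exponent is at most $2\log_2C\le2H$, so $H'\ge H/32$. Set

$$
\theta=\frac{4\varepsilon}{\eta+4\varepsilon},\qquad \omega=\frac{16(\eta+4\varepsilon)}{H'}\le\frac12,\qquad p=\frac{\omega(1-\gamma)}{\gamma(1-\omega)} . \tag{8}
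$$

Then $p\le4\omega/H$, and

$$
\theta^2p\le2^{15}/\Gamma . \tag{9}
$$

The time to leave a slot leaf is geometric and independent of the action that causes the exit. Its expected discount is $\gamma p/(1-\gamma+\gamma p)=\omega$.

For a policy $\pi$, let $\lambda(j)$ be the probability of reaching region $j$. When $\lambda(I)>0$, let $f_{\pi,I}$ be the law of the arm used at the exit, conditional on entering a slot tree. It depends only on $\pi$ and $I$. Counting time steps gives

$$
\mathrm{gap}_{(I,w)}(\pi)=\tfrac12H\gamma^{\log_2q+2}\,\psi_1(w)+H'\omega\,\lambda(I)\,\psi_2(w). \tag{10}
$$

Here $\psi_1$ is the probability of a wrong answer, conditional on submitting a character. The quantity $\psi_2$ is the probability of a wrong answer plus $1/8$ times the probability of conceding, both conditional on entering a slot tree. Conceding reaches the trap one step earlier than a wrong answer does, and the factor $\gamma$ in step 5 compensates for this.

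### D.5 Sharing forces the satisfiable system

**Lemma 9.** *Suppose two families with distinct codewords submit pairs $(u,\alpha)$ according to the same subprobability measure $\nu$. Under a common stationary policy, their average probability of a wrong answer is at least*

$$
\frac14\sum_u\min\{\nu(u,+1),\nu(u,-1)\}.
$$

*Proof.* Suppose $w_\iota\ne w'_\iota$. The families reach $(u,\iota,y)$ with probabilities $\nu(u,yw_\iota)/\ell$ and $\nu(u,-yw_\iota)/\ell$. They require opposite answers, so their conditional error probabilities there sum to one. This state therefore contributes at least $\min_\alpha\nu(u,\alpha)/\ell$ to the sum of their errors. Sum over $u$, both values of $y$ and at least $\ell/4$ coordinates, and divide by two. ∎

**Lemma 10.** *(a) Suppose that for some arm $z$ and some $\sigma$, we have $\beta_z(e)=\sigma_u\sigma_{u'}$ for every edge $e=(u,u')$. Then a deterministic policy has gap at most $\eta$ in every family.*

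*(b) Let $\pi$ be stationary, and let $I$ contain a most likely region of $\pi$. Let $f^*$ be the $f_{\pi,I}$-mass of the arms whose labelings are not frustrated. For distinct codewords $w,w'$, the average gap of $\pi$ in $(I,w)$ and $(I,w')$ is at least $\eta+2\varepsilon-2\varepsilon f^*$.*

*Proof.* (a) Write $z=(j,i,a)$. The policy moves to region $j$, and in every slot tree it moves to leaf $i$ and plays $a$. At $(e,y)$ it chooses $\alpha=\sigma_u$ if $y=\sigma_u\sigma_{u'}$, and concedes otherwise.

Every submission of a vertex $u$ then carries the sign $\sigma_u$, and every submission of a character $\chi$ carries $\chi(j)$. At a check state with last coordinate $y$, the policy answers $y\sigma_u$ or $y\chi(j)$, respectively. This equals $w_\iota$ in every family. Thus $\psi_1=0$ and, when $j\in I$, $\psi_2=(1-\theta)/16$. By (8) and (10), the gap is $\eta$ if $j\in I$ and $0$ otherwise.

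(b) The two families evolve identically until a submission, so Lemma 9 applies to each term of (10). Write $\bar\psi_1,\bar\psi_2$ for the averages over the two families, and put $\lambda_*=\max_j\lambda(j)$.

For the first term, draw $j,j'$ independently from $\lambda$, and put $p_\chi=\Pr(\chi(j)=1)$. Half of the characters distinguish any two distinct regions. Hence

$$
\bar\psi_1\ge\tfrac14\,\mathbb E_\chi[p_\chi(1-p_\chi)]=\tfrac1{16}\Pr(j\ne j')\ge\tfrac1{16}(1-\lambda_*).
$$

The first term of (10) therefore averages at least $H'(1-\lambda_*)/16\ge(1-\lambda_*)(\eta+4\varepsilon)$.

For the second term, condition on entering a slot tree, and let $\sigma_u$ be the sign more often submitted for vertex $u$. By Lemma 9, the average probability of a wrong answer is at least $1/4$ times the probability of a submission that disagrees with $\sigma$.

Consider an edge state with $y\ne\sigma_u\sigma_{u'}$. Either choice of $\alpha$ produces a disagreeing submission with probability at least $1/2$, while conceding is charged $1/8$ directly. Consequently,

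$$
\bar\psi_2\ge\tfrac18\Pr(y\ne\sigma_u\sigma_{u'})=\tfrac1{16}\Big(1-\theta\sum_zf_{\pi,I}(z)\,\mathrm{corr}(\beta_z,\sigma)\Big)\ge\tfrac1{16}\Big(1-\theta\,\frac{1+f^*}2\Big).
$$

Since $\lambda(I)\ge\lambda_*$, the second term of (10) averages at least $\lambda_*(\eta+2\varepsilon-2\varepsilon f^*)$. Adding the two terms proves the claim. ∎

### D.6 Few observations do not reveal satisfiability

For each arm, draw its outcomes in advance as an infinite sequence, independently given the labelings. Each entry is either "stay" or an edge state. Treat the graph as side information, and let $\mathbb P_0,\mathbb P_z$ be as in Appendix C.2.

**Lemma 11.** *If sequence $z$ is truncated to $n=\lfloor v/(2^{15}\theta^2p)\rfloor$ entries, then $\mathbb P_0$ and $\mathbb P_z$ are within total variation $1/6$.*

*Proof.* Given the graph, the other sequences are independent of sequence $z$ and have the same law under both measures, so we may ignore them. Replacing the frustrated labeling of $z$ by a uniform one changes $\mathbb P_0$ by at most $(2/\mathrm e)^v$.

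Condition on which entries are stays and on the edge indices of the other entries. These are independent of the labeling and of the edge endpoints. If edge $e$ appears $n_e$ times, its observed signs have a product law $Q_+$ or $Q_-$, according to $\beta_z(e)$. The Hellinger affinity of these laws is $(1-\theta^2)^{n_e/2}$, so their total variation distance $t_e$ satisfies

$$
t_e\le\sqrt{1-(1-\theta^2)^{n_e}}\le\theta\sqrt{n_e}.
$$

Write $Q_\pm=(1-t_e)Q+t_eQ'_\pm$. We can then generate the data by marking each edge independently with probability $t_e$ and consulting $\beta_z$ only on marked edges. The marks are independent of the labeling and the endpoints. By Jensen's inequality, their number $J$ has unconditional mean

$$
\mathbb EJ\le\theta\sqrt{8vnp}\le v/64 .
$$

If the marked edges form a forest, their products $\sigma_u\sigma_{u'}$ are independent uniform signs. The two experiments then have the same conditional law.

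Given the marks, the expected number of marked cycles of length $r\ge1$, including loops and double edges, is at most $(2J/v)^r$. Indeed, there are at most $(2J)^r$ oriented sequences of $r$ distinct marked edges, and each closes into a cycle with probability at most $v^{-r}$. Summing over $r$ bounds the probability of a cycle by $4J/v$ when $J\le v/4$, and this bound is trivial otherwise.

The total variation distance is therefore at most $(2/\mathrm e)^v+1/16$. This is less than $1/6$ for $v\ge8$, which holds when $c$ is small. ∎
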